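# CONVERGENCE OF THE NORMALIZING MAP AND THE EXACT RATE OF DUAL ASCENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the dual ascent of Tabak and Vanden-Eijnden in its continuous form, with an infinite sample and unrestricted maps. Suppose that the target $\mu$ is smooth, positive and bounded on $\mathbb R^n$, and that the data density $\rho$ is smooth and positive on an open set of full mass. We prove that the flow converges to a diffeomorphism between open sets of full mass, and that the estimated density converges locally with all its derivatives. For the standard Gaussian target we find the rate. If $\rho/\mu\to0$ at infinity, the gap in log-likelihood is asymptotic to $c_n(\log t)^{n/2-2}/t$, where $c_n$ does not depend on $\rho$. If $\rho$ only has finite Kullback-Leibler divergence, the particle density converges in $L^1$ at the rate $t^{-2/(n+2)}$, which is optimal in the worst case.

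**Key words.** Density estimation, normalizing flows, porous medium equation, isoperimetry.

**AMS subject classifications.** 35B40, 35K65, 62G07.

## 1. Introduction and problem setting

A normalizing flow describes data through a change of variables that turns them into samples of a known distribution. The Jacobian of this map assigns likelihoods to observations, and its inverse generates new ones. When the map is built by a long succession of small deformations, one needs to know whether they settle down, and how long this takes.

We address both questions for the procedure of Tabak and Vanden-Eijnden [1]. Let $\rho$ be the density of the data on $\mathbb R^n$ and $\mu$ the target. Throughout, $\mu$ is a smooth, positive and bounded probability density. One seeks a map $y$ with

$$\rho(x)=J_y(x)\,\mu(y(x)), \tag{1.1}$$

where $J_y$ is the Jacobian. With infinitely many observations, ascent of the log-likelihood moves the particles by

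$$\dot\phi_t=u_t(\phi_t),\qquad \phi_0(x)=x,\qquad u_t=-\mu\nabla(\rho_t/\mu). \tag{1.2}$$

Their density $\rho_t$ solves

$$\partial_t\rho_t=\nabla\cdot\Big(\mu^2\,\nabla\,\tfrac12(\rho_t/\mu)^2\Big),\qquad \rho_0=\rho, \tag{1.3}$$

and the current estimate of $\rho$ is $\tilde\rho_t=J_{\phi_t}\,\mu(\phi_t)$. We write $D_{KL}(p,q)=\int p\log(p/q)$ and measure the error by

$$N(t)=\|\rho_t-\mu\|_{L^1},\qquad H(t)=D_{KL}(\rho_t,\mu).$$

The main theoretical result of [1] is that $\rho_t\to\mu$ and $\tilde\rho_t\to\rho$. It is derived by a formal Lyapunov argument, which gives neither a rate nor the existence of $\lim\phi_t$. Equation (1.3) has since reappeared as the small-bandwidth limit of Stein variational gradient descent. Carrillo, Skrzeczkowski and Warnett [2] justify this limit, and leave open the convergence to $\mu$ of the weak solutions they obtain. The equation is also a porous medium equation in a medium of finite mass. For one-dimensional media, convergence to the mean goes back to [3], and self-similar behavior for power-like weights is studied in [4]. In general dimensions, rates have been obtained from functional inequalities [5, 6]. The Poincaré inequality used in [6] would here read $\operatorname{Var}_\mu g\le C\int|\nabla g|^2\mu^2$, and a distant bump $g$ shows that it fails for the Gaussian. Transport maps have been built as long-time limits of linear diffusions in [7, 8].

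Below, $\rho_t$ is the usual $L^1$-semigroup solution of (1.3), constructed in section 2. Our first result needs no global functional inequality and no assumption on the tails of $\rho$.

**Theorem 1.1.** *Let $\rho$ be any probability density.*

*(a) $N(t)\to0$. If $H(0)<\infty$, then $H(t)\to0$.*

*(b) For every ball $B$ and every $j\ge0$ there is a constant $C$ such that, for all large $t$,*

$$\int_t^\infty\|u_\tau\|_{C^j(B)}\,d\tau\le C\,N(t-2).$$

*(c) Suppose that $\rho$ is smooth and positive on an open set $U$ with $\int_U\rho=1$. Then the flow (1.2) exists for all time on an open set $U_*\subset U$ with $\int_{U_*}\rho=1$, and $D_{KL}(\rho,\tilde\rho_t)=H(t)$. The flow converges to a smooth diffeomorphism $y$ of $U_*$ onto an open set of full measure, and (1.1) holds on $U_*$. For every compact $K\subset U_*$ and every $j$ there is a constant $C$ such that, for all large $t$,*

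$$\|\phi_t-y\|_{C^j(K)}+\|\tilde\rho_t-\rho\|_{C^j(K)}\le C\,N(t-2).$$

The hypothesis of (c) allows jumps and empty regions, and covers all the examples in [1]. For arbitrary $\rho$, it is satisfied by $\rho_{t_0}$ for every $t_0>0$. By Proposition 2.2, the weak solutions of [2] coincide with $\rho_t$, so (a) answers the question of [2] for smooth potentials.

The next two results concern the Gaussian target recommended in [1].

**Theorem 1.2.** *Let $\mu$ be the standard Gaussian.*

*(a) If $\rho\le M\mu$, then $N(t)\le C_{n,M}(\log t)^{n/2-2}/t$ for $t\ge2$.*

*(b) If $H(0)<\infty$, then $N(t)\le C_n(1+H(0))^{n/(n+2)}\,t^{-2/(n+2)}$ for $t>0$.*

*(c) For each large $t$ there is a density $\rho$ with $H(0)\le5$ and $N(t)\ge C_n^{-1}t^{-2/(n+2)}$.*

To state the exact rate, let $q$ be the unique function on $(0,1)$ with $1\le q(\xi)\le\xi^{-1/2}$ and

$$q(\xi)\int_\xi^1q(\zeta)\,d\zeta=\int_\xi^1\zeta^{-1/2}q(\zeta)\,d\zeta . \tag{1.4}$$

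Section 6 shows that $q$ exists and is bounded. Put $\kappa=\frac12\int_0^1q^2$.

**Theorem 1.3.** *Let $\mu$ be the standard Gaussian, and suppose that $\rho(x)/\mu(x)\to0$ as $|x|\to\infty$. Then, with $|\mathbb S^0|=2$,*

$$H(t)\sim\kappa\,|\mathbb S^{n-1}|\,\frac{(2\log t)^{n/2-2}}{t}\qquad(t\to\infty).$$

*Moreover, for large $t$, $N(t)$ lies between two positive multiples of $(\log t)^{n/2-2}/t$.*

In particular, all compactly supported data have the same divergence to leading order.

The main tool is a Lyapunov functional whose dissipation controls the first power of the oscillation of $\rho_t/\mu$. The dissipation of the Kullback-Leibler divergence is quadratic, which is too weak to bound the length of a trajectory. The level-set computation behind our functional comes from the symmetrization method of Talenti [9] and Bandle [10].

Section 2 collects the basic properties of (1.3). Section 3 proves the dissipation inequality, and section 4 derives Theorems 1.1(a) and 1.2 from it. Section 5 returns to the particles and completes Theorem 1.1. Section 6 describes the front that advances into the Gaussian tail and proves Theorem 1.3.

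## 2. Solutions of the PDE

Set $r_t=\rho_t/\mu$, $w=r^2/2$ and $\mathcal Lg=\mu^{-1}\nabla\cdot(\mu^2\nabla g)$. Then (1.3) reads

$$\partial_tr=\mathcal Lw. \tag{2.1}$$

We write $\mu(A)=\int_A\mu$.

**2.1. Construction.** The construction is standard [6, 11], and we recall the parts that we need. Call a solution *regular* if it is smooth on $[0,\infty)\times\mathbb R^n$, lies between two positive constants, and has $\mu\nabla r\in L^2((0,\infty)\times\mathbb R^n)$.

Every smooth positive $r_0$ that is constant outside a compact set gives a regular solution. Indeed, by the maximum principle the Neumann problems on large balls are uniformly parabolic. Their solutions satisfy $\iint r|\nabla r|^2\mu^2\le\frac12\int r_0^2\mu$, and local parabolic estimates [12] give a convergent subsequence as the balls grow.

Since $\mu\in L^2$, the flux $\mu^2r\nabla r$ of a regular solution is integrable on $(0,T)\times\mathbb R^n$. Cutoffs therefore leave no term at infinity. Mass is conserved and, for $\Psi\in C^2$,

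$$\int\Psi(r_\tau)\mu-\int\Psi(r_t)\mu=-\int_t^\tau\!\!\int\Psi''(r)\,r\,|\nabla r|^2\mu^2 . \tag{2.2}$$

Let $\hat r\ge0$ be locally Lipschitz, and suppose that $\hat w=\hat r^2/2$ has locally bounded second space derivatives. Put $e=\partial_t\hat r-\mathcal L\hat w$. Since $r-\hat r$ and $w-\hat w$ have the same sign, Kato's inequality gives, in distributions,

$$\partial_t(r-\hat r)_\pm\le\mathcal L(w-\hat w)_\pm+e_\mp . \tag{2.3}$$

In particular, $\int(r_t-\hat r_t)_+\mu$ is nonincreasing for two regular solutions. The solution map thus extends uniquely to an order-preserving contraction semigroup on the nonnegative functions in $L^1(\mu)$. This defines $r\in C([0,\infty);L^1(\mu))$ for every $\rho$.

By approximation, $\int\Psi(r_t)\mu$ is nonincreasing for convex Lipschitz $\Psi$, and hence for increasing limits of such functions. In particular $N$ is nonincreasing.

We also use the scaling argument of Bénilan and Crandall [13]. For $\lambda>1$, the function $\lambda r_{\lambda t}$ is the solution with datum $\lambda r_0$, so it dominates $r_t$. For unit mass this gives $\|r_{\lambda t}-r_t\|_{L^1(\mu)}\le2(\lambda-1)$. On the set where $r$ is smooth, it follows that

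$$\partial_tr\ge-\frac rt,\qquad\int|\partial_tr|\,\mu\le\frac2t . \tag{2.4}$$

**2.2. Local bounds.**

**Lemma 2.1.** *Let $K$ be compact. The following hold uniformly over regular solutions of unit mass.*

*(a) $r_t\le C\max(1,t^{-n/(n+2)})$ on $K$.*

*(b) If $r_0\le M$ on a fixed neighborhood of $K$, then $r_t\le C_M$ on $K$ for all $t\ge0$.*

*Proof.* For $0<\sigma\le1$, (2.4) shows that $v=w+\sigma^4/(2t^2)$ satisfies $\mathcal Lv+\sigma^{-2}v\ge0$. The local maximum principle [14, Theorem 9.20] bounds $\sup_{B_\sigma}v^{1/2}$ by a constant times the mean of $v^{1/2}$ over $B_{2\sigma}$. For centers in a compact set, this gives

$$\sup_{B_\sigma}r_t\le C\Big(\sigma^{-n}\int_{B_{2\sigma}}r_t+\frac{\sigma^2}{t}\Big). \tag{2.5}$$

Taking $\sigma=\min(1,t^{1/(n+2)})$ proves (a).

For (b), test (2.3), with $\hat r=M$, against a cutoff $\chi$ supported in the given neighborhood. By (a), for $t\le1$,

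$$\int(r_t-M)_+\chi\mu\le C\int_0^t\tau^{-n/(n+2)}\int_{\operatorname{supp}\chi}(r_\tau-M)_+\mu\;d\tau .$$

Iterating over $j$ nested cutoffs gives $\int(r_t-M)_+\le C_jt^{2j/(n+2)}$ on a smaller neighborhood. Choose $2j/(n+2)\ge n/2$ and apply (2.5) with $\sigma=\sqrt t$. This proves (b) for small $t$, and (a) covers the remaining times. ∎

With $V=-\log\mu$, equation (1.3) takes the form

$$\partial_t\rho_t=\nabla\cdot\big(\tfrac12\nabla\rho_t^2+\rho_t^2\nabla V\big).$$

A locally bounded family of solutions of such an equation is locally equicontinuous, and this holds up to $t=0$ wherever the initial values are equicontinuous [15]. Hence $r$ is continuous for $t>0$, and is there a locally uniform limit of regular solutions. So (2.1) and (2.3) hold in distributions for all data.

On $\mathcal O=\{(t,z):t>0,\ r_t(z)>0\}$ the equation is locally uniformly parabolic. By [12], $r$ is smooth there, and the approximations converge locally with all derivatives. If $\rho$ is smooth and positive on $U$, choose approximate data that also converge in $C^\infty_{loc}(U)$. Lemma 2.1(b) and the same results then show that $r$ is smooth and positive near $\{0\}\times U$, up to $t=0$.

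**2.3. Uniqueness.** The next proposition shows that our results do not depend on the construction. Its hypotheses hold for the solutions in [2, Theorem 2.9].

**Proposition 2.2.** *Let $\varrho_t$ be a narrowly continuous curve of probability densities that solves (1.3) in distributions, with $\varrho_0=\rho$. Suppose that $\varrho\in L^2(0,T;H^1_{loc})$ and $\mu\nabla(\varrho/\mu)\in L^2((0,T)\times\mathbb R^n)$ for every $T$. Then $\varrho_t=\rho_t$.*

*Proof.* Let $\bar\rho=\mu\bar r$ with $\bar r$ regular, and put $v=\bar\rho-\varrho$. Let $\Phi=\frac12\nabla\varrho^2+\varrho^2\nabla V$, and define $\bar\Phi$ likewise. Take $0\le\chi\in C_c^\infty$ and a smooth convex $\Psi$ that vanishes on $(-\infty,0]$. We claim that

$$\int\chi\Psi(v)\Big|_0^t=-\int_0^t\!\!\int\nabla\big(\chi\Psi'(v)\big)\cdot(\bar\Phi-\Phi). \tag{2.6}$$

This holds when $\varrho$ and $\Phi$ are replaced by their convolutions $\varrho_\varepsilon,\Phi_\varepsilon$ with the standard mollifier $\eta$ at scale $\varepsilon\le 1$. The integrand then vanishes unless $\varrho_\varepsilon\le\sup\bar\rho$. We bound it at such a point $z$.

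Let $g_\varepsilon$ be the mean of $|\nabla\varrho|^2$ over $B_\varepsilon(z)$, and put $A=1+\varepsilon\sqrt{g_\varepsilon}$. Fix $\theta\in(0,\frac12)$ so small that $H^1$ embeds locally in $L^p$ for $p=(2-\theta)/(1-\theta)$. By the Sobolev-Poincaré inequality, the $L^p$ mean of $\varrho$ over $B_\varepsilon(z)$ is at most $CA$. We have $\varrho\ge0$ and $\eta+|\nabla\eta|\le C\eta^{1-\theta}\le C\eta^\theta$. Hölder's inequality, applied to $(\varrho\eta)^{1-\theta}\varrho^\theta$ and to $(\varrho\eta)^\theta\varrho^{2-\theta}$, therefore gives

$$\varepsilon|\nabla\varrho_\varepsilon|\le CA^\theta,\qquad\varepsilon|\Phi_\varepsilon|\le CA^{2-\theta}.$$

We use these bounds when $A\ge2$. When $A\le2$, Cauchy-Schwarz gives $|\nabla\varrho_\varepsilon|+|\Phi_\varepsilon|\le C(1+\sqrt{g_\varepsilon})$. In both cases

$$(1+|\nabla\varrho_\varepsilon|)(1+|\Phi_\varepsilon|)\le C(1+g_\varepsilon).$$

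Since $g_\varepsilon$ converges in $L^1((0,t)\times\operatorname{supp}\chi)$, the integrands are uniformly integrable, and (2.6) follows.

Now $\bar\Phi-\Phi=\varrho\nabla v+vb$, where $b=\nabla\bar\rho+(\bar\rho+\varrho)\nabla V$ is locally bounded on $\{v\ge0\}$. Let $\Psi(v)\to v_+$ with $v\Psi''(v)\le C\mathbf 1_{\{0<v<\delta\}}$ and $\delta\to0$. The term containing $\Psi''$ has a nonpositive upper limit, so

$$\int\chi v_+\Big|_0^t\le\int_0^t\!\!\int_{\{v>0\}}|\nabla\chi|\,|\bar\Phi-\Phi| .$$

On $\{v>0\}$ we have $|\bar\Phi-\Phi|\le\bar\rho\,(|\mu\nabla\bar r|+|\mu\nabla(\varrho/\mu)|)$, which is integrable. Let $\chi\to1$ and then $\bar\rho_0\to\rho$. This gives $\rho_t\le\varrho_t$, and the two have the same mass. ∎

## 3. Evolution of the level sets

For $c>0$ let

$$\beta_t(c)=\mu\{r_t>c\},\qquad b_t(c)=\min\big(\beta_t(c),1-\beta_t(c)\big).$$

Conservation of mass gives

$$\int_0^1(1-\beta_t)\,dc=\int_1^\infty\beta_t\,dc=\tfrac12N(t). \tag{3.1}$$

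For a regular solution, let $P_t(c)=\int_{\{r_t=c\}}\mu^{3/2}\,d\mathcal H^{n-1}$.

**Lemma 3.1.** *For a regular solution of unit mass and a continuous $\omega\ge0$ on $[0,1]$,*

$$\int_{t_0}^\infty\!\!\int_0^\infty c\;\omega(\beta_t(c))\,P_t(c)^2\,dc\,dt\le N(t_0)\int_0^1\omega . \tag{3.2}$$

*Proof.* Let $\Omega''=-\omega$ with $\Omega(0)=\Omega(1)=0$, and set

$$\mathcal E(t)=\int_0^\infty\Omega(\beta_t(c))\,dc .$$

Since $|\Omega'|\le\int\omega$, the function $\mathcal E$ is continuous, and (3.1) gives $0\le\mathcal E(t)\le N(t)\int\omega$.

Fix $t$ and put $\Psi(c)=\int_0^c\Omega'(\beta_t(c'))\,dc'$. This function is convex and Lipschitz. Almost everywhere $\Psi''=\omega(\beta_t)\nu$, where $\nu=-\partial_c\beta_t$. By concavity of $\Omega$, for $\tau>t$,

$$\mathcal E(\tau)-\mathcal E(t)\le\int_0^\infty\Omega'(\beta_t)(\beta_\tau-\beta_t)\,dc=\int\big(\Psi(r_\tau)-\Psi(r_t)\big)\mu .$$

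Let $g=\min(\omega(\beta_t)\nu,j)$ and $\Theta'(c)=\sqrt{c\,g(c)}$. Mollify $\Psi$ in (2.2) and use the lower semicontinuity of the Dirichlet integral. This bounds the right-hand side by $-\int_t^\tau\int|\nabla\Theta(r)|^2\mu^2$.

Divide by $\tau-t$ and let $\tau\downarrow t$, using lower semicontinuity again. Then apply the coarea formula and let $j\to\infty$. The upper right derivative of $\mathcal E$ satisfies

$$D^+\mathcal E(t)\le-\int_0^\infty c\;\omega(\beta_t(c))\,\nu(c)\int_{\{r_t=c\}}|\nabla r_t|\,\mu^2\,d\mathcal H^{n-1}\,dc .$$

Almost every $c$ is a regular value of $r_t$ and satisfies $\nu(c)\ge\int_{\{r_t=c\}}\mu/|\nabla r_t|$. For these $c$, Cauchy-Schwarz gives

$$\nu(c)\int_{\{r_t=c\}}|\nabla r_t|\,\mu^2\ge P_t(c)^2 .$$

The bound on $D^+\mathcal E$ holds at every $t$. Hence $\mathcal E$ is nonincreasing, and $\int_{t_0}^\infty(-\mathcal E')\le\mathcal E(t_0)$ yields (3.2). ∎

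We draw a local and a global consequence. For a ball $B$, set

$$m_B(t,c)=\min\big(|B\cap\{r_t>c\}|,\,|B\cap\{r_t\le c\}|\big),\qquad D_B(t)=\int_0^\infty c\,m_B(t,c)^2\,dc .$$

The relative isoperimetric inequality in $B$ gives $m_B\le C_BP_t$. Taking $\omega=1$, we get

$$\int_{t_0}^\infty D_B(t)\,dt\le C_B\,N(t_0). \tag{3.3}$$

Next, fix a continuous function $I>0$ on $(0,\frac12]$ such that

$$\int_{\partial A}\mu^{3/2}\,d\mathcal H^{n-1}\ge I\big(\min(\mu(A),1-\mu(A))\big) \tag{3.4}$$

for all smooth open sets $A$ with $0<\mu(A)<1$. Such a function always exists. To see this, let $I_0(b)$ be the infimum of the left-hand side over $b\le\mu(A)\le1-b$. It is nondecreasing, and it is positive by relative isoperimetry in a ball of $\mu$-measure greater than $1-b/2$. So $I(b)=b^{-1}\int_0^bI_0$ will do.

Let $\theta\ge0$ be bounded and lower semicontinuous on $[0,\frac12]$, and zero near $0$. By monotone convergence, (3.2) applies to $\omega(\beta)=(\theta/I^2)(\min(\beta,1-\beta))$. Hence

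$$\int_{t_0}^\infty\!\!\int_0^\infty c\;\theta(b_t(c))\,dc\,dt\le2N(t_0)\int_0^{1/2}\frac{\theta(b)}{I(b)^2}\,db . \tag{3.5}$$

Both (3.3) and (3.5) extend to every probability density $\rho$ by Fatou's lemma. Indeed, at each $t$, the measures of the level sets of the approximations converge for all but countably many $c$.

## 4. Rates of convergence

**4.1. General targets.** We estimate the time needed to halve $N$. As in the theory of weak Poincaré inequalities [16], level sets of very small measure are discarded.

Given $0<\varepsilon\le1$, choose $M\ge1$ and $\delta$ with

$$\int(\rho-M\mu)_+\le\frac\varepsilon8,\qquad\delta=\frac{\varepsilon}{8M}. \tag{4.1}$$

The first inequality persists for $\rho_t$. Suppose that $N(t)\ge\varepsilon$. If $\beta_t(1)\le\frac12$, then $b_t=\beta_t$ on $[1,\infty)$, and (3.1) gives

$$\int_1^\infty b_t\mathbf 1_{\{b_t>\delta\}}\,dc\ge\frac\varepsilon2-M\delta-\frac\varepsilon8=\frac\varepsilon4 .$$

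Otherwise $b_t=1-\beta_t$ on $(0,1]$. There $b_t\mathbf 1_{\{b_t>\delta\}}$ is nondecreasing, and its integral is at least $\varepsilon/2-\delta\ge\varepsilon/4$. In both cases

$$\int_0^\infty b_t\mathbf 1_{\{b_t>\delta\}}\,dc\ge\frac\varepsilon4,\qquad\int_0^\infty c\,b_t\mathbf 1_{\{b_t>\delta\}}\,dc\ge\frac\varepsilon8 . \tag{4.2}$$

Let $\tau(\varepsilon)$ be the length of the time interval on which $\varepsilon\le N\le2\varepsilon$. Taking $\theta(b)=b\mathbf 1_{\{b>\delta\}}$ in (3.5), we obtain

$$\tau(\varepsilon)\le32\int_\delta^{1/2}\frac{b\,db}{I(b)^2}<\infty . \tag{4.3}$$

Since $N\le2$, this proves that $N(t)\to0$.

Now $H(t)=\int h(r_t)\mu$, where $h(r)=r\log r-r+1\ge0$. For $L\ge1$ we have $\int\min(h(r_t),L)\mu\to0$, while

$$\int(h(r_t)-L)_+\mu\le\int(h(r_0)-L)_+\mu .$$

If $H(0)<\infty$, the last integral tends to zero as $L\to\infty$. This proves Theorem 1.1(a).

**4.2. The Gaussian target.** Write $\ell(b)=\log(1/b)$. For the standard Gaussian, (3.4) holds with

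$$I(b)^2=c\,b^3\,\ell(b)^{2-n/2} \tag{4.4}$$

for some $c=c(n)>0$. To check this, let $\gamma$ be the Gaussian probability measure proportional to $\mu^{3/2}$, and define $R$ by $\mu\{|z|>R\}=b\le\frac12$. Then $b\asymp R^{n-2}e^{-R^2/2}$ and $R^2\asymp\ell(b)$.

The ratio $d\gamma/d\mu$ decreases with $|z|$. So every set of $\mu$-measure at least $b$ has $\gamma$-measure at least

$$p=\gamma\{|z|>R\}\asymp R^{n-2}e^{-3R^2/4}\asymp b^{3/2}R^{1-n/2}.$$

By the Gaussian isoperimetric inequality [17], a set $A$ with $p\le\gamma(A)\le1-p$ has $\gamma$-perimeter at least a constant times $p\sqrt{\log(1/p)}\asymp b^{3/2}R^{2-n/2}$. This is (4.4).

*Proof of Theorem 1.2(a).* If $\rho\le M\mu$, the same $M$ serves in (4.1) for every $\varepsilon$. Then (4.3) and (4.4) give $\tau(2^{-j})\le C2^j(j+1)^{n/2-2}$. Summing, $N$ falls to $2^{-j}$ by time $C2^j(j+1)^{n/2-2}$, which is the claim. ∎

*Proof of Theorem 1.2(b).* Here we exploit the factor $c$ in (3.5), which reflects faster diffusion where $r$ is large. Take

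$$\theta(b)=b^2\,\ell(b)^{1-n/4}\,\mathbf 1_{\{b>\delta\}},\qquad\text{so that}\qquad\int_0^{1/2}\frac\theta{I^2}\le C\,\ell(\delta)^{n/4}.$$

Suppose that $N(t)\ge\varepsilon$. For $1\le j\le\log_2(1/\delta)$, let $E_j$ be the set of levels $c$ with $b_t(c)>\delta$ and $2^{-j-1}<b_t(c)\le2^{-j}$. We have $\int_{E_j}c\,dc\ge|E_j|^2/2$. By (4.2) and Cauchy-Schwarz,

$$\frac{\varepsilon^2}{16}\le\Big(\sum_j2^{-j}|E_j|\Big)^2\le\sum_jj^{n/4-1}\sum_j4^{-j}j^{1-n/4}|E_j|^2\le C\,\ell(\delta)^{n/4}\int_0^\infty c\,\theta(b_t)\,dc .$$

Hence (3.5) yields $\tau(\varepsilon)\le C_n\,\ell(\delta)^{n/2}/\varepsilon$.

Since $\int(\rho-M\mu)_+\le(1+H(0))/\log M$, we may take $\log M=8(1+H(0))/\varepsilon$ in (4.1). Then

$$\tau(\varepsilon)\le C_n(1+H(0))^{n/2}\varepsilon^{-1-n/2},$$

and summation over dyadic $\varepsilon$ finishes the proof. ∎

**4.3. A slowly converging example.** We prove Theorem 1.2(c). For large $R$, let $\varepsilon=R^{-2}$, $a=\varepsilon/|B_{3R}|$, and

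$$\rho=(1-\varepsilon)\mu+a\mathbf 1_{B_{3R}} .$$

Convexity of the divergence gives $H(0)\le\varepsilon(9R^2/2+C_n)\le5$.

Let $\lambda(t)=(1-nat)^{-1}$ and $\hat\rho=\lambda(t)(\mu+a)$. This is a supersolution of (1.3), because

$$\nabla\cdot\big(\hat\rho\,(\nabla\hat\rho+z\hat\rho)\big)=\lambda^2a\big(n(\mu+a)-|z|^2\mu\big)\le\partial_t\hat\rho .$$

The ratio $r$ is bounded, while $\hat\rho/\mu\to\infty$ at infinity. So $(\rho_t-\hat\rho)_+$ has compact support, and (2.3) gives $\rho_t\le\hat\rho$. In particular $\rho_t\le4a$ for $|z|\ge R$ and $t\le1/(2na)$.

Let $\chi(z)=\chi_1(|z|/R)$, where $\chi_1$ rises smoothly from $0$ on $[0,1]$ to $1$ on $[2,\infty)$. For the same times,

$$\frac d{dt}\int\chi\rho_t=\frac12\int\rho_t^2\,(\Delta\chi-2z\cdot\nabla\chi)\ge-Ca^2R^n=-C'a\varepsilon .$$

Initially $\int\chi\rho\ge\varepsilon/3$, whereas $\int\chi\mu=o(\varepsilon)$. For a small $c=c(n)$, it follows that $N(t)\ge R^{-2}/8$ at $t=c/a=c'R^{n+2}$. This proves the lower bound.

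## 5. Back to the particles

The target is again general.

**5.1. Integrability of the velocity.** We prove Theorem 1.1(b). By Theorem 1.1(a) and equicontinuity, $r_t\to1$ locally uniformly. Fix $B=B_R(0)$ with $R>2$. For large times, $\frac12\le r\le2$ near $\bar B$, and each derivative of $r$ is bounded on $\bar B$. There we may regard

$$\mu\,\partial_tr=\nabla\cdot(\mu^2r\,\nabla r)$$

as a linear, uniformly parabolic equation with smooth coefficients. It is also solved by $r-\lambda$ for every constant $\lambda$.

Take a cylinder $Q=(t-\sigma^2,t]\times B_\sigma(z)$ in this region, with $\sigma\le1$, and let

$$E(\tau)=\inf_\lambda\int_{B_\sigma(z)}|r_\tau-\lambda| .$$

Let $\lambda(\tau)$ be the mean of $r_\tau$ against $\chi\mu$, where $\chi$ is a standard bump on $B_\sigma(z)$. Two integrations by parts give $|\lambda'(\tau)|\le C\sigma^{-n-2}E(\tau)$. Consequently $\|r-\lambda(t)\|_{L^1(Q)}\le C\int_{t-\sigma^2}^tE$. The interior estimates for linear equations then give, for $j\ge1$,

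$$|\nabla^jr_t(z)|\le C_j\,\sigma^{-n-2-j}\int_{t-\sigma^2}^tE(\tau)\,d\tau . \tag{5.1}$$

The infimum defining $E$ is attained at a median, so $E(\tau)=\int m_{B_\sigma(z)}(\tau,c)\,dc$. The integrand is at most $m_B(\tau,c)$. It is supported in a subinterval of $[\frac12,2]$ of length at most $2\sigma\sup_Q|\nabla r|$. Applying Cauchy-Schwarz in $c$ and in $\tau$, we find

$$|\nabla r_t(z)|\le C\sigma^{-n-3/2}\Big(\sup_Q|\nabla r|\Big)^{1/2}\Big(\int_{t-\sigma^2}^tD_B\Big)^{1/2}. \tag{5.2}$$

The supremum can be absorbed. For large $T$, define on $[T-1,T+1]\times\bar B$

$$d(t,z)=\min\big(1,\ R-|z|,\ \sqrt{t-T+1}\big),\qquad X=\max\,d^{\,2n+3}|\nabla r| .$$

If $X>0$, apply (5.2) at a maximum point with $\sigma=d/2$. On the corresponding cylinder $d\ge\sigma$, so $\sup_Q|\nabla r|\le X\sigma^{-2n-3}$. The powers of $\sigma$ cancel, leaving $X\le CX^{1/2}(\int_{T-1}^{T+1}D_B)^{1/2}$. Therefore

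$$\sup_{[T,T+1]\times B_{R-1}}|\nabla r|\le C\int_{T-1}^{T+1}D_B(\tau)\,d\tau . \tag{5.3}$$

By (5.1) with $\sigma=1$, each higher derivative of $r_\tau$ on $B_{R-2}$ is bounded by a constant times $\sup_{[\tau-1,\tau]\times B_{R-1}}|\nabla r|$. Sum (5.3) over $T=t-1,t,t+1,\dots$ and use (3.3). Since $u=-\mu\nabla r$ and $R$ is arbitrary, Theorem 1.1(b) follows.

**5.2. Global existence of trajectories.** Assume the hypothesis of Theorem 1.1(c). The field $u$ is smooth on $\mathcal O\cup(\{0\}\times U)$. For $x\in U$, let $[0,T(x))$ be the maximal interval on which (1.2) has a solution in this set.

On $\{T>t\}$ the map $\phi_t$ is smooth and injective, and the continuity equation gives

$$\rho_t(\phi_t(x))\,J_{\phi_t}(x)=\rho(x). \tag{5.4}$$

So the image of $\rho\mathbf 1_{\{T>t\}}$ under $\phi_t$ is at most $\rho_t$. Along a trajectory,

$$\frac d{dt}\log r_t(\phi_t)=\frac{\partial_tr}{r}-\frac{\mu|\nabla r|^2}{r}. \tag{5.5}$$

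We need a bound on the last term. For $L\ge1$, apply (2.2) with $\Psi''(c)=c^{-1}\mathbf 1_{\{c<L\}}$ and $\Psi(1)=\Psi'(1)=0$, which is allowed by approximation. This $\Psi$ is nonnegative and grows at most linearly. Passing to the limit from regular solutions gives

$$\iint_{\mathcal O\cap\{r<L\}}\mu^2|\nabla r|^2\le C_L . \tag{5.6}$$

Now integrate the two terms in (5.5) against $\rho(x)\,dx$, and use (2.4), (5.4) and (5.6). For almost every $x\in U$ and all integers $j,L\ge1$, both

$$\frac{|\partial_tr|}r\qquad\text{and}\qquad\mathbf 1_{\{r<L\}}\frac{\mu|\nabla r|^2}r$$

are integrable along the trajectory over $[1/j,j]\cap[0,T(x))$.

Suppose that such an $x$ has $T(x)<\infty$. The first bound and (5.5) show that $r$ stays below some $L$ along the trajectory. The second then shows that $r$ stays away from zero. It also gives $\int^{T(x)}|u|^2dt<\infty$, because $|u|^2\le L\|\mu\|_\infty\,\mu|\nabla r|^2/r$ there. The trajectory therefore converges to a point of $\mathcal O$, contradicting maximality.

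Thus $T=\infty$ almost everywhere, and $\phi_t$ carries $\rho$ to $\rho_t$. By (5.4), $\rho/\tilde\rho_t=r_t(\phi_t)$, whence $D_{KL}(\rho,\tilde\rho_t)=H(t)$.

**5.3. The limit map.** Let $U_*$ be the set of $x\in U$ with $T(x)=\infty$ and $\liminf_{t\to\infty}|\phi_t(x)|<\infty$. The points that lie in $B_R$ at infinitely many integer times have $\rho$-mass at least $\lim_t\int_{B_R}\rho_t=\mu(B_R)$. Hence $U_*$ has full mass.

Let $x\in U_*$. For some $R$, we have $\phi_{t_0}(x)\in B_R$ at arbitrarily large times $t_0$. Choose one such that $r>0$ on $[t_0,\infty)\times\bar B_{R+1}$ and

$$\int_{t_0}^\infty\|u_t\|_{C^0(B_{R+1})}\,dt<1 .$$

Every trajectory that starts near $x$ then stays in $B_{R+1}$ after $t_0$, and converges. So $U_*$ is open and $y=\lim\phi_t$ exists on it.

By Theorem 1.1(b) and Gronwall's inequality, each derivative of $\phi_t$ is bounded near $x$, uniformly in $t$. Hence $\|\dot\phi_t\|_{C^j}\le C\|u_t\|_{C^j(B_{R+1})}$ near $x$ for large $t$. Integrating gives the stated bound on $\phi_t-y$.

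Passing to the limit in (5.4) gives (1.1), and in particular $J_y>0$. The bound on $\tilde\rho_t-\rho=J_{\phi_t}\mu(\phi_t)-J_y\mu(y)$ follows from the bound on $\phi_t-y$ in $C^{j+1}$.

Any two trajectories from $U_*$ eventually stay in a common ball, on which the Lipschitz constant of $u_t$ is integrable in time. By Gronwall's inequality, distinct trajectories have distinct limits. Thus $y$ is a diffeomorphism onto an open set, which has full measure by (1.1). This completes the proof of Theorem 1.1.

## 6. The front and the Kullback-Leibler divergence

We now prove Theorem 1.3. The divergence turns out to be concentrated near a front that advances into the Gaussian tail. We construct the profile of this front, show that the solution approaches it, and check that the region behind it contributes little.

We first note that $r$ is bounded, except near $t=0$ on a compact set. Choose $R_0>1$ so that $r_0\le1$ for $|z|\ge R_0-1$, and take regular approximations with data at most $2$ for $|z|\ge R_0-\frac12$. Lemma 2.1(b) bounds them near the sphere $|z|=R_0$ for all times. Inequality (2.3), with $\hat r$ constant, extends this bound to the exterior. Together with Lemma 2.1(a), this gives $M$ such that

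$$r_t(z)\le M\quad\text{whenever }|z|\ge R_0\text{ or }t\ge1. \tag{6.1}$$

Theorem 1.2(a), applied from time $1$, now gives the upper bound on $N$.

**6.1. A radial coordinate.** For $|z|\ge R_0$, set

$$s(z)=\int_{R_0}^{|z|}\frac{da}{A(a)\mu(a)^2},\qquad A(a)=|\mathbb S^{n-1}|a^{n-1},\qquad k(s)=\frac1{A(|z|)^2\mu(z)^3}.$$

Put $s=0$ inside the ball. For radial functions on $\{s>0\}$ we have $\mathcal L=k(s)\,\partial_s^2$, and the measure $\mu\,dz$ becomes $ds/k(s)$.

As $a=|z|\to\infty$, we have $s\sim(2aA\mu^2)^{-1}$ and $a^2\sim\log s$. Therefore

$$k(s)^2\sim\frac{8}{|\mathbb S^{n-1}|}\,s^3(\log s)^{2-n/2}. \tag{6.2}$$

It follows that $k(S)/k(\xi S)\to\xi^{-3/2}$ as $S\to\infty$, locally uniformly in $\xi>0$, and that

$$k(S)/k(\xi S)\le C\xi^{-7/4}\qquad(1/S\le\xi\le1). \tag{6.3}$$

Integrating (6.2) also gives, as $\sigma\to\infty$,

$$\mu\{s>\sigma\}\sim\frac{2\sigma}{k(\sigma)},\qquad\Gamma(\sigma):=\int_0^\sigma\mu\{s>\sigma'\}\,d\sigma'\sim\frac{4\sigma^2}{k(\sigma)} . \tag{6.4}$$

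Note that $\mathcal L\,\Gamma(s)=-1$ on $\{s>0\}$.

**6.2. The profile.** On the closed subset of $L^1(0,1)$ where $1\le q\le\xi^{-1/2}$, define

$$\mathcal Tq(\xi)=\int_\xi^1\zeta^{-1/2}q\,d\zeta\Big/\int_\xi^1q\,d\zeta .$$

This is an average of $\zeta^{-1/2}$ over $(\xi,1)$, so $\mathcal T$ preserves the set. Moreover,

$$|\mathcal Tq-\mathcal T\tilde q|(\xi)=\frac{\big|\int_\xi^1(\zeta^{-1/2}-\mathcal T\tilde q(\xi))(q-\tilde q)\,d\zeta\big|}{\int_\xi^1q}\le\xi^{-1/2}\int_\xi^1|q-\tilde q| .$$

Hence $\mathcal T^j$ has Lipschitz constant at most $2^j/j!$ in $L^1$, and (1.4) has a unique solution. Inserting $q\le\xi^{-1/2}$ into (1.4) gives $q\le C(1+|\log\xi|)$. Inserting this bound in turn shows that $q$ is bounded.

Let $F=\int_0^1q$. Put $f(\xi)=F^{-1}\int_\xi^1q$ on $[0,1]$ and $f=0$ on $[1,\infty)$. Then $f(0)=1$, the function $f^2$ is locally $C^{1,1}$ on $(0,\infty)$, and (1.4) gives

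$$F\,(ff')'=-\xi^{-1/2}f' . \tag{6.5}$$

This is a self-similar profile for a one-dimensional medium with power-law weight, of the kind studied in [4]. Two integrations by parts, whose boundary terms vanish since $f'$ is bounded, give

$$\int_0^\infty h(f)\,\xi^{-3/2}d\xi=2\int_0^1\xi^{-1/2}f'\log f\,d\xi=2F\int_0^1f'^2\,d\xi=\frac{4\kappa}F . \tag{6.6}$$

**6.3. Convergence to the front.** For large $T$, choose $S=S(T)\to\infty$ and $\varepsilon$ with

$$T=\frac{2FS^2}{k(S)},\qquad\varepsilon=\frac S{k(S)}=\frac T{2FS}.$$

By (6.2), $\log S\sim2\log T$, and so

$$\varepsilon=\frac{2FS^3}{T\,k(S)^2}\sim\frac F4\,|\mathbb S^{n-1}|\,\frac{(2\log T)^{n/2-2}}T . \tag{6.7}$$

On $\{s>0\}$ define

$$\hat r_t=f\Big(\frac{sT^2}{St^2}\Big),\qquad k_0(s)=k(S)\Big(\frac sS\Big)^{3/2},\qquad\psi=\min\Big(\frac{(s-1)_+}S,\,1\Big).$$

By (6.5), $\partial_t\hat r=k_0\,\partial_s^2\hat w\ge0$. The error term in (2.3) is therefore $e=(1-k/k_0)\,\partial_t\hat r$.

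Add the two inequalities (2.3) and test against $\psi$. This is legitimate because $w-\hat w$ is bounded and continuous on $\{s>0,\ t>0\}$, and cutoff errors vanish by Gaussian decay. As a function of $s$, $\psi''=S^{-1}(\delta_1-\delta_{S+1})$. Dropping the negative part, we get

$$\int|r_T-\hat r_T|\,\psi\mu\le\int r_0\psi\mu+\frac1S\int_0^T\max_{\{s=1\}}|w-\hat w|\,dt+\int_0^T\!\!\int|e|\,\psi\mu .$$

Each term on the right is $o(\varepsilon)$ as $T\to\infty$:

- For the first, $r_0\to0$ at infinity, and $\int\psi\mu\le\Gamma(S+1)/S=O(\varepsilon)$. A fixed ball contributes only $O(1/S)=o(\varepsilon)$.
- For the second, $w$ is bounded on $\{s=1\}$ and tends to $\frac12$ there. Also $\hat w\to\frac12$ there, uniformly for $\delta T\le t\le T$, for each $\delta>0$. So this term is $o(T/S)=o(\varepsilon)$.
- For the third, use $\int_0^T\partial_t\hat r\,dt=f(s/S)\le\mathbf 1_{\{s<S\}}$. The term is at most
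$$\int_1^S\Big|\frac1k-\frac1{k_0}\Big|\frac sS\,ds=\varepsilon\int_{1/S}^1\Big|\frac{k(S)}{k(\xi S)}-\xi^{-3/2}\Big|\,\xi\,d\xi ,$$
which is $o(\varepsilon)$ by (6.3) and dominated convergence.

Hence, for each fixed $\xi>0$,

$$\int_{\{s>\xi S\}}\big|r_T-f(s/S)\big|\,\mu=o(\varepsilon). \tag{6.8}$$

With $\xi=1$, (6.4) gives $N(T)\ge(2-o(1))\varepsilon$. This is the lower bound on $N$ in Theorem 1.3.

For each $\eta>0$ we have $|h(a)-h(a')|\le\eta+C_\eta|a-a'|$ on $[0,M]$. Also $\mu\{s>\xi S\}=O(\varepsilon)$. Thus (6.8), (6.2) and (6.4) imply

$$\frac1\varepsilon\int_{\{s>\xi S\}}h(r_T)\,\mu\longrightarrow\int_\xi^\infty h(f(\zeta))\,\zeta^{-3/2}\,d\zeta . \tag{6.9}$$

**6.4. Behind the front.** We claim that, with $C$ independent of $\xi\in(0,1)$,

$$\limsup_{T\to\infty}\ \sup_{\{s\le\xi S\}}|r_T-1|\le C\xi^{1/4}. \tag{6.10}$$

Since $r_T\to1$ locally uniformly, it suffices to consider $s\ge1$.

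For the upper bound, work first with the regular approximations. By (2.4) and (6.1), $\mathcal L(w_T-M\Gamma(s)/T)\ge0$ on $\{s>0\}$. This function tends to $-\infty$ at infinity, so the maximum principle gives

$$w_T\le\max_{|z|=R_0}w_T+\frac{M\,\Gamma(s)}T .$$

The inequality passes to the limit solution. Its first term tends to $\frac12$, and $\Gamma(\xi S)/T\to2\xi^{1/2}/F$ by (6.4). This proves the upper half of (6.10).

For the lower bound, (6.3) provides $c_0>0$ such that

$$c_0\,\frac{k(\Sigma)}{\Sigma^2}\le\frac{k(s)}{8s^2}\qquad\text{for }1\le s\le\Sigma .$$

Fix $b\in(\frac12,1)$, and choose $t_0$ so that $r_t\ge b$ on $\{s\le2\}$ for $t\ge t_0$. Let $\Sigma$ solve $\dot\Sigma=c_0k(\Sigma)/\Sigma$ with $\Sigma(t_0)=2$, and put

$$\underline r=b\,(1-\zeta)_+,\qquad\zeta=(s/\Sigma(t))^{1/4}.$$

For $1\le s<\Sigma$,

$$\partial_t\underline r=\frac{b\zeta}4\,\frac{\dot\Sigma}\Sigma\le\frac{k(s)}{s^2}\,\frac{b^2\zeta(3-2\zeta)}{16}=\mathcal L\big(\underline r^2/2\big).$$

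On $\{s\ge1\}$, the function $(\underline r-r)_+$ has bounded support. It vanishes near $s=1$ and at $t=t_0$. So (2.3) gives $r\ge\underline r$ there.

By (6.2), $t\sim2\Sigma^2/(c_0k(\Sigma))$. Hence $\Sigma(T)/S\to(c_0F)^2$, a limit that does not depend on $b$. Letting $T\to\infty$ and then $b\uparrow1$ proves the lower half of (6.10).

Finally, $h(r)\le(r-1)^2$ and $N(T)=O(\varepsilon)$. Therefore (6.10) gives

$$\limsup_{T\to\infty}\frac1\varepsilon\int_{\{s\le\xi S\}}h(r_T)\,\mu\le C\xi^{1/4}.$$

Combine this with (6.9) and let $\xi\to0$. By (6.6), $H(T)\sim4\kappa\varepsilon/F$. In view of (6.7), this is Theorem 1.3. ∎

## 7. Concluding remarks

The limit map postulated in [1] exists for every smooth, positive, bounded target, provided that the data density is smooth and positive on an open set of full mass. Locally, the map and the estimate converge at least as fast as the particle density does in $L^1$, up to a fixed delay in time. For the Gaussian target and data with lighter tails, the error at late times is governed by the filling of the target's tail, and the leading term of the divergence retains no information about the data.

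These results concern the unrestricted flow with infinitely many observations. We have not treated the flow restricted to one-dimensional maps, or the algorithm for finite samples.
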